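# On the Speed of Limited Communication Decentralized Estimation: Constant Weights Match LTI Schemes up to a Factor of Three and a Network Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** In limited communication decentralized estimation, each sensor broadcasts a scalar that it updates with constant weights. We study how long such a scheme takes to retrieve the state of a given noiseless linear plant, over any directed graph with self-loops. Suppose that some network of linear time-invariant (LTI) filters, of any order, with the same message sizes and unknown initial states, lets a sensor recover the plant's initial state in $T$ steps. We prove that almost all constant weights then let it recover the states of the plant and of all sensors in $3T-2+T^{\rm net}$ steps, where $T^{\rm net}$ is the time the weights need for the sensor states alone. The factor 3 cannot be lowered below 2. The proof identifies the obstructions to fast recovery as cuts that assign a polynomial to each sensor. It also shows that, in any strictly proper multi-channel linear system, static decentralized feedback attains an observability index within a factor of three of that of any dynamic decentralized LTI feedback. Finally, LTI filters that start together from rest are exactly as fast as the best continuous causal protocol, whereas without this reset a three-step task can take time linear in the plant's dimension.

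## I. Introduction

Distributed observers usually require the sensors to exchange vectors comparable in size to the state of the plant [3]–[5]. Alexandru, Pequito, Jadbabaie and Pappas [1], [2] proposed a much lighter scheme. Each sensor stores one scalar, combines it with its measurement and its neighbors' scalars using constant weights, and broadcasts the result. They studied when the resulting augmented system is observable from every sensor, and closed [2] by asking what role the dimension of the sensors' states plays.

A main attraction of the scheme is recovery in finite time. However, for $n$ plant states and $m$ sensors, observability only guarantees recovery in $n+m$ steps. It has remained unclear whether sensors with more memory, sending equally short messages, could be much faster.

The corresponding qualitative question is classical. Modes that static decentralized feedback cannot move are also fixed under dynamic decentralized feedback [6]. Static feedback that gives observability through one channel was studied in [7]. Fixed modes admit a rank test over partitions [8], which Park and Sahai [9] interpreted as a minimum cut. These criteria do not involve a time horizon.

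Quantitative results are available in other settings. Sundaram and Hadjicostis [10] bounded the time that constant weights need to disseminate initial values, and proved optimality for certain graphs. Indices of structured systems, whose nonzero entries are all free, are studied in [11], [12]. Network coding with fresh random coefficients at each step disseminates data in optimal time [13], [14]. The setting of [1], [2] differs in that the plant is numerically fixed and the weights are constant. We know of no earlier comparison of static and dynamic recovery times in this setting.

The main contributions of this paper are: (*i*) for every plant and every graph with self-loops, we show that almost all constant weights are as fast as any LTI scheme with unknown initial states, up to a factor of three and a term that depends only on the network; (*ii*) we characterize this time, to the same accuracy, by *polynomial cuts*; (*iii*) we prove a factor-three comparison of static and dynamic decentralized feedback for all strictly proper multi-channel systems, which covers memoryless and radio sensors; and (*iv*) we show that a common reset makes LTI filters exactly optimal among continuous causal protocols. All results concern exact recovery without noise.

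## II. Problem Statement

Consider a plant measured by $m$ sensors,
$$x[k+1]=Ax[k],\qquad y_i[k]=C_ix[k],\quad i=1,\dots,m, \tag{1}$$
where $x\in\mathbb R^n$ and $y_i\in\mathbb R^{p_i}$. The matrix $C$ stacks the $C_i$. The pair $(A,C)$ is given and arbitrary.

A directed communication graph specifies the set $\mathbb N_i^-$ of sensors that sensor $i$ hears. Unless stated otherwise, $i\in\mathbb N_i^-$. At each step, sensor $i$ broadcasts a message $z_i\in\mathbb R^{d_i}$, with $d_i\ge1$. The *constant-weight scheme* is
$$z_i[k+1]=G_iy_i[k]+\sum_{j\in\mathbb N_i^-}W_{ij}z_j[k], \tag{2}$$
or, compactly, $z[k+1]=Gy[k]+Wz[k]$. For $p_i=d_i=1$ and $G_i\ne0$, rescaling $z_i$ gives $G_i=1$, which is the scheme of [1], [2].

Sensor $\ell$ estimates the state from
$$\tilde y_\ell[k]=\big(y_\ell[k],\,I_\ell z[k]\big),\qquad I_\ell z:=(z_j)_{j\in\mathcal J_\ell}. \tag{3}$$
As in [2], either $\mathcal J_\ell=\mathbb N_\ell^-$, or $\mathcal J_\ell=\{\ell\}$ if the sensor cannot tell its neighbors apart. A quantity is *recovered in $T$ steps* if the outputs at times $0,\dots,T-1$ determine it, whatever the initial state of the whole system.

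We compare (2) with all *LTI schemes*
$$\omega_i[k+1]=P_i\omega_i[k]+Q_iv_i[k],\qquad z_i[k]=R_i\omega_i[k], \tag{4}$$
where $v_i=\big(y_i,(z_j)_{j\in\mathbb N_i^-\setminus\{i\}}\big)$. The messages still have dimension $d_i$, but the memories $\omega_i$ may have any finite dimension. We use three times, each of which may be infinite:

- $T_\ell(G,W)$ is the least number of steps in which sensor $\ell$ recovers $(x[0],z[0])$ under (2).
- $T_\ell^{\rm net}$ is the minimum over $W$ of the observability index of $(W,I_\ell)$. It does not depend on the plant.
- $T_\ell^{\rm lti}$ is the least number of steps in which sensor $\ell$ recovers $x[0]$ under some scheme (4).

The last definition favors the competing scheme, which may be tailored to sensor $\ell$ and need not reveal any sensor state. We address the following problems.

*Problem 1:* Bound $T_\ell(G,W)$ in terms of $T_\ell^{\rm lti}$, and identify the properties of the plant and graph that govern both.

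*Problem 2:* Determine how fast time-invariant sensors can be if they all start from rest at a known instant.

## III. Terminology and Previous Results

A property holds for *almost all* parameter values if it holds outside a proper algebraic subset. A matrix that depends rationally on parameters attains its maximum rank for almost all values, and this maximum is its rank over the field of rational functions. In particular, almost all $W$ attain $T_\ell^{\rm net}$. By Lin's theorem [15], and because of the self-loops, $T_\ell^{\rm net}$ is finite exactly when every sensor has a path to $\mathcal J_\ell$. It is then at most $\sum_id_i$.

We describe recurrences on finite windows by *forms*, i.e., homogeneous polynomials in $s_0,s_1$. A form $g=\sum_{j=0}^eg_js_0^{e-j}s_1^j$ acts on a sequence $\phi[0],\dots,\phi[L-1]$, with $L\ge e$, by
$$(g\phi)[k]=\sum_{j=0}^eg_j\phi[k+j],\qquad 0\le k<L-e.$$
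Thus $s_1$ deletes the first sample, $s_0$ deletes the last, and products act by composition. Forms act on vector sequences entrywise. The forms of degree $L-1$ are exactly the linear functionals on scalar sequences of length $L$.

For $g\neq0$, let $\mathcal S_L(g)=\{\phi:g\phi=0\}$. Its annihilator consists of the multiples of $g$ of degree $L-1$. Hence $\dim\mathcal S_L(g)=\deg g$, and $\mathcal S_L(g)$ depends continuously on $g$. For example, $\mathcal S_L(1)=0$, the space $\mathcal S_L(s_1-\alpha s_0)$ is spanned by $(\alpha^k)$, and $\mathcal S_L(s_0^e)$ consists of the sequences supported on the last $e$ samples.

The following classical fact holds over any field.

**Lemma 1.** If $\phi$ has length $L$, and nonzero forms $g,h$ satisfy $g\phi=0$, $h\phi=0$ and $\deg g+\deg h\le L$, then $\gcd(g,h)\phi=0$. ⋄

*Proof.* Write $g=cg'$ and $h=ch'$ with $g',h'$ coprime. By the nonvanishing of Sylvester's resultant, every form of degree at least $\deg g'+\deg h'-1$ lies in the ideal $(g',h')$. So every multiple of $c$ of degree $L-1$ lies in $(g,h)$ and annihilates $\phi$. ∎

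We will also use general *multi-channel systems*
$$\begin{aligned}\xi[k+1]&=F\xi[k]+Bu[k],\\ v[k]&=E\xi[k]+Du[k],\\ \eta[k]&=H\xi[k]+D'u[k],\end{aligned} \tag{5}$$
with $u=(u_1,\dots,u_m)$, $u_i\in\mathbb R^{d_i}$, and $v=(v_1,\dots,v_m)$. Channel $i$ reads $v_i$ and writes $u_i$, and the estimator sees $\eta$. A *trajectory of length $T$* is a choice of $(\xi[0],u[0],\dots,u[T-1])$. It is *silent* if $\eta[0]=\dots=\eta[T-1]=0$.

A *static gain* is a block diagonal matrix $K={\rm diag}(K_i)$, applied as $u_i=K_iv_i$. For almost all $K$, the matrix $I-KD$ is invertible, so $\xi[0]$ determines the closed-loop trajectory.

A *polynomial cut of horizon $T$*, or simply a *cut*, is a list $q=(q_1,\dots,q_m)$ of nonzero real forms of degree at most $T$. Write $\mathcal S_i=\mathcal S_T(q_i)$. Let $\mathcal Z(q)$ be the space of silent trajectories of length $T$ in which every entry of $u_i$ and of $v_i$ lies in $\mathcal S_i$, for all $i$. The *excess* of the cut is
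$${\rm ex}(q)=\dim\mathcal Z(q)-\sum_id_i\deg q_i .$$
On $\mathcal Z(q)$, the equation $u_i=K_iv_i$ imposes at most $d_i\deg q_i$ conditions. A cut of positive excess therefore prevents every static gain from recovering $\xi[0]$ in $T$ steps.

## IV. Limited Communication Analysis

This section contains the two technical results. Lemma 2 is a converse to the preceding observation: if static gains fail for $3T-2$ steps, then some cut of horizon $T$ has positive excess. Lemma 3 shows that, in a sensor network, cuts obstruct filters of every order.

**Lemma 2.** For every system (5) and every $T\ge1$, there is a cut $q$ of horizon $T$ with the following property. For almost all static gains, the initial states whose closed-loop trajectories are silent for $3T-2$ steps form a space of dimension at most ${\rm ex}(q)$. ⋄

*Proof.* Put $t=T-1$ and $L=3t+1$. Regard the entries of the blocks $K_i$ as indeterminates, and let $\mathbb F$ be the field of real rational functions in them. Let $\mathcal N$ be the space of $\mathbb F$-valued silent trajectories of length $L$ with $u=Kv$. We must find $q$ with $\dim_{\mathbb F}\mathcal N\le{\rm ex}(q)$. Say that a form over $\mathbb F$ *kills* a signal if it annihilates that signal on every trajectory in $\mathcal N$.

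*(Choice of the cut)* Call channel $i$ *tame* if some nonzero real form of degree at most $t$ kills $v_i$. In that case, let $q_i$ be such a form of least degree. It also kills $u_i=K_iv_i$. For the other channels, put $q_i=s_0^T$, which imposes no constraint on windows of length $T$. By time invariance, every length-$T$ window of a trajectory in $\mathcal N$ belongs to $\mathcal Z(q)\otimes\mathbb F$.

Consider the map
$$\Phi:\mathcal Z(q)\otimes\mathbb F\to\prod_i(\mathcal S_i\otimes\mathbb F)^{d_i}$$
that sends a trajectory to $u-Kv$. Restriction to the first window embeds $\mathcal N$ in $\ker\Phi$. It therefore suffices to show that $\Phi$ is onto, since then $\dim\ker\Phi={\rm ex}(q)$.

Suppose that it is not. Then some linear functional vanishes on the image of $\Phi$ but not on its target. That is, there are forms $r_a$ of degree $t$ over $\mathbb F$, one for each scalar input $u_a$, such that
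$$\sum_ar_a\,(u-Kv)_a=0\quad\text{on }\mathcal Z(q)\otimes\mathbb F. \tag{6}$$
Moreover, for some input $a^*$ of some channel $i$, the form $r:=r_{a^*}$ is nonzero and not divisible by $q_i$.

*(Differentiation)* Each indeterminate $\kappa$ lies in some row $a$ of $K$ and multiplies one scalar signal. Denote this signal by $v_\kappa$, and put $r_\kappa:=r_a$.

Evaluate (6) on real trajectories in $\mathcal Z(q)$ and differentiate with respect to the indeterminates. The resulting identities extend to $\mathcal Z(q)\otimes\mathbb F$ by linearity, so they hold on every window of every trajectory in $\mathcal N$. On these windows $u-Kv=0$. Since $u-Kv$ is affine in $K$, only the terms in which it is differentiated exactly once remain. Applying $\partial_\kappa^{p+1}$, and applying $\partial_\kappa\partial_\mu^p$ for an indeterminate $\mu\ne\kappa$, we obtain on $\mathcal N$
$$(\partial_\kappa^pr_\kappa)\,v_\kappa=0,\qquad p\ge0, \tag{7}$$
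$$(\partial_\mu^pr_\kappa)\,v_\kappa+p\,(\partial_\kappa\partial_\mu^{p-1}r_\mu)\,v_\mu=0,\qquad p\ge1. \tag{8}$$
As $\kappa$ ranges over row $a^*$, the signal $v_\kappa$ ranges over all entries of $v_i$. Hence (7) with $p=0$ shows that $r$ kills $v_i$.

*(Tame case)* Suppose that channel $i$ is tame. By Lemma 1, $\gcd(q_i,r)$ kills $v_i$, and it is a proper divisor of $q_i$. Irreducible real forms remain irreducible over $\mathbb F$, so this divisor is proportional to a real form. This contradicts the choice of $q_i$.

*(Remaining case)* Suppose that channel $i$ is not tame. Let $g$ be a nonzero form over $\mathbb F$ of least degree that kills $v_i$. Then $\deg g\le t$, and $g$ divides $r$ by Lemma 1. Since the channel is not tame, $g$ has an irreducible factor $\pi$ that is not proportional to a real form.

Normalize one coefficient of $\pi$ to 1. Some other coefficient is nonconstant, so $\partial_\mu\pi\ne0$ for some indeterminate $\mu$. The form $\partial_\mu\pi$ has the same degree as $\pi$ and has a zero in the normalized position. It is therefore not divisible by $\pi$. Consequently, if $\pi$ divides a nonzero form $f$ exactly $p$ times, then
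$$\partial_\mu^pf\equiv p!\,(\partial_\mu\pi)^p\,(f/\pi^p)\not\equiv0\pmod\pi. \tag{9}$$

If $r_\mu=0$, put $h=1$. Otherwise, (9) gives a derivative $h=\partial_\mu^{p'}r_\mu$ that is not divisible by $\pi$, and $h$ kills $v_\mu$ by (7). In both cases, $h$ annihilates the second term of (8).

Let $p\ge1$ be the multiplicity of $\pi$ in $r$, and put $f=h\,\partial_\mu^pr$. By (8), $f$ kills $v_\kappa$ for every $\kappa\ne\mu$ in row $a^*$. If $\mu$ itself lies in that row, then $r_\mu=r\ne0$, and the factor $h$ kills $v_\mu$. So $f$ kills $v_i$.

By (9), $f$ is not divisible by $\pi$. Also $\deg f+\deg g\le2t+t\le L$. By Lemma 1, $\gcd(f,g)$ kills $v_i$, and its degree is less than that of $g$. This contradiction shows that $\Phi$ is onto. ∎

**Remark 1.** The case $p=0$ of (7) is the familiar fact that, at a point of maximal rank, perturbations map the kernel into the image [16]. This fact underlies the Wong sequences of [17], but in general it does not yield a certificate by dimension counting. The difficulty here is that the recurrences it produces could depend on the gains. The last part of the proof rules this out, and it is the only part that needs a window of length $3t$. ⋄

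We now return to the sensor network and fix a sensor $\ell$. For a cut $q$ of horizon $T$, let $\mathcal X(q)$ be the space of states $x[0]$ whose measurements over $T$ steps satisfy $y_\ell=0$ and $q_iy_i=0$ for all $i$. Define
$$\mathcal M_j=\begin{cases}0,&j\in\mathcal J_\ell,\\ \bigcap_{i:\,j\in\mathbb N_i^-}\mathcal S_i,&j\notin\mathcal J_\ell,\end{cases}\qquad c(q)=\sum_jd_j\,(\dim\mathcal S_j-\dim\mathcal M_j).$$
The self-loops give $\mathcal M_j\subseteq\mathcal S_j$. We call $c(q)$ the *capacity* of the cut.

For instance, take $q_i=s_1-\lambda s_0$ on a set of sensors and $q_i=1$ elsewhere. Then $c(q)$ counts the scalars broadcast from that set to the other sensors or to the estimator. This is a cut at the single frequency $\lambda$, in the spirit of [8], [9]. A general cut uses many frequencies at once, and they need not be eigenvalues of $A$.

**Lemma 3.** If some scheme (4) lets sensor $\ell$ recover $x[0]$ in $T$ steps, then $\dim\mathcal X(q)\le c(q)$ for every cut $q$ of horizon $T$. ⋄

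*Proof.* Let $\mathcal Y$ be the space of length-$T$ sequences $y$, whether or not the plant produces them, for which some initial memories give $I_\ell z[k]=0$ for all $k<T$. Let $\rho(q)$ be the dimension of the image of $\prod_i\mathcal S_i^{p_i}$ modulo $\mathcal Y$. Recovery implies that $\mathcal X(q)$ maps injectively into this image. So it suffices to prove $\rho(q)\le c(q)$.

Assume first that no $q_i$ is divisible by $s_0$. Each element of $\mathcal S_i$ then extends uniquely to an infinite solution of the recurrence $q_i$, and the shift $\sigma$ induces a linear map $\sigma_i$ on $\mathcal S_i$. For real $\beta$, define
$$(U_\beta\phi)[k]=\sum_{j=0}^k\binom kj\beta^{k-j}\phi[j].$$
This transformation is lower triangular, so it acts on windows of length $T$. It satisfies $U_0=I$ and $\sigma U_\beta=U_\beta(\sigma+\beta)$.

Let $\hat v_i$ have entries in $\mathcal S_i$. For large $\beta$, the equation
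$$(\sigma_i+\beta-P_i)\,\hat\omega_i=Q_i\hat v_i$$
has a unique solution $\hat\omega_i$ with entries in $\mathcal S_i$. Write $R_i\hat\omega_i=\Psi_i^\beta\hat v_i$. The linear map $\Psi_i^\beta$ tends to zero as $\beta\to\infty$. By construction, $U_\beta\hat\omega_i$ is a state sequence of filter $i$ with input $U_\beta\hat v_i$ and output $U_\beta\Psi_i^\beta\hat v_i$.

Now let $\hat y\in\prod_i\mathcal S_i^{p_i}$. It follows that $U_\beta\hat y\in\mathcal Y$ whenever some $\hat z\in\prod_j\mathcal M_j^{d_j}$ solves
$$\hat z_i-\Psi_i^\beta\big(0,(\hat z_j)_{j\in\mathbb N_i^-\setminus\{i\}}\big)=\Psi_i^\beta(\hat y_i,0),\qquad i=1,\dots,m.$$
These expressions are defined because $\mathcal M_j\subseteq\mathcal S_i$ for $j\in\mathbb N_i^-$. The left side is a linear map from $\prod_j\mathcal M_j^{d_j}$ to $\prod_j\mathcal S_j^{d_j}$ that tends to the inclusion. For large $\beta$ it is injective, so its image has codimension $c(q)$. Solvability thus imposes at most $c(q)$ linear conditions on $\hat y$.

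Hence the image of $U_\beta\prod_i\mathcal S_i^{p_i}$ modulo $\mathcal Y$ has dimension at most $c(q)$ for all large $\beta$. This dimension is the rank of a matrix polynomial in $\beta$, so the bound also holds at $\beta=0$.

For a general cut, put $q_i^\delta(s_0,s_1)=q_i(s_0+\delta s_1,s_1)$. For small $\delta\ne0$, no $q_i^\delta$ is divisible by $s_0$. The substitution is an invertible linear map on forms of degree $T-1$, and its inverse transpose carries every $\mathcal S_T(q_i)$ to $\mathcal S_T(q_i^\delta)$. Therefore $c(q^\delta)=c(q)$. Lower semicontinuity of rank gives $\rho(q)\le\rho(q^\delta)\le c(q)$. ∎

## V. Main Results

Let $T_\ell^{\rm cut}$ be the least $T\ge1$ such that $\dim\mathcal X(q)\le c(q)$ for all cuts of horizon $T$, or infinity if there is no such $T$. The following theorem answers Problem 1.

**Theorem 1.** Consider any plant (1), any directed communication graph with self-loops, and any message dimensions. For almost all $(G,W)$, every sensor $\ell$ satisfies
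$$T_\ell^{\rm cut}\ \le\ T_\ell^{\rm lti}\ \le\ T_\ell(G,W)\ \le\ 3T_\ell^{\rm cut}-2+T_\ell^{\rm net}.$$
In particular,
$$\max\{T_\ell^{\rm lti},T_\ell^{\rm net}\}\ \le\ T_\ell(G,W)\ \le\ 3T_\ell^{\rm lti}-2+T_\ell^{\rm net}.\qquad\diamond$$

*Proof.* Lemma 3 gives $T_\ell^{\rm cut}\le T_\ell^{\rm lti}$. Since (2) is a special case of (4), we have $T_\ell^{\rm lti}\le T_\ell(G,W)$. Taking $x[0]=0$ gives $T_\ell^{\rm net}\le T_\ell(G,W)$.

For the upper bound, we may assume that $T_1=3T_\ell^{\rm cut}-2$ and $T_2=T_\ell^{\rm net}$ are finite. It suffices to find one pair of weights that works for sensor $\ell$. Almost all pairs then work for $\ell$, and hence for all sensors at once.

*(A network without delays)* Consider the system (5) with $\xi=x$, $F=A$, $B=0$, $u_i=z_i$, $v_i$ as in (4), and $\eta=\tilde y_\ell$. For this system,
$$\mathcal Z(q)=\mathcal X(q)\times\prod_j\mathcal M_j^{d_j},\qquad{\rm ex}(q)=\dim\mathcal X(q)-c(q).$$
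No cut of horizon $T_\ell^{\rm cut}$ has positive excess. By Lemma 2, some static gain with $I-KD$ invertible recovers $x[0]$ in $T_1$ steps.

The equation $u=Kv$ reads $Gy+Wz=0$, where $G$ is block diagonal and $W=KD-I$. This $W$ respects the graph because of the self-loops. So there is a pair $(G,W)$, with $W$ invertible, for which
$$\left(A,\ \begin{bmatrix}C_\ell\\-I_\ell W^{-1}GC\end{bmatrix}\right) \tag{10}$$
is observable in $T_1$ steps. This then holds for almost all $(G,W)$. Fix such a pair for which $(W,I_\ell)$ is also observable in $T_2$ steps.

*(Restoring the delays)* Run (2) with the weights $(\gamma G,\gamma W)$. For large $\gamma$, the equation
$$\gamma^{-1}\Pi A=W\Pi+GC$$
has a unique solution $\Pi_\gamma$, and $\Pi_\gamma\to-W^{-1}GC$ as $\gamma\to\infty$. The difference $e=z-\Pi_\gamma x$ satisfies $e[k+1]=\gamma We[k]$. We may therefore use $(x[0],e[T_1])$ as coordinates for the initial state, and
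$$I_\ell z[k]=I_\ell\Pi_\gamma A^kx[0]+\gamma^{k-T_1}I_\ell W^{k-T_1}e[T_1].$$

Stack the outputs $\tilde y_\ell[k]$ for $k<T_1$, followed by the rescaled outputs $\gamma^{T_1-k}I_\ell z[k]$ for $T_1\le k<T_1+T_2$. As $\gamma\to\infty$, the resulting matrix tends to a block lower triangular matrix. Its diagonal blocks are the $T_1$-step observability matrix of (10) and the $T_2$-step observability matrix of $(W,I_\ell)$. Both have full column rank. Hence $T_\ell(\gamma G,\gamma W)\le T_1+T_2$ for large $\gamma$. ∎

**Remark 2.** Large weights are used only in the proof. Weights drawn from any distribution with a density satisfy the theorem with probability one, so $W$ can be chosen stable and without knowledge of the plant. Regarding the closing question of [2], memory that is stored but not broadcast shortens recovery by at most the factor and the network term in Theorem 1. The dimensions that are broadcast enter through $c(q)$ and $T_\ell^{\rm net}$. ⋄

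**Remark 3.** The lower bound $T_\ell^{\rm lti}$ also applies to time-invariant nonlinear versions of (4) that are $C^1$, have an equilibrium with $x=0$, and use a locally Lipschitz decoder. Indeed, if $(\delta x,\delta\omega)$ is silent for the linearization, then the perturbation $\varepsilon(\delta x,\delta\omega)$ changes the outputs by $o(\varepsilon)$. The Lipschitz bound forces $\delta x=0$. ⋄

If the competing filters must also reveal their own states, the network term disappears and no assumption on the interconnection is needed. This gives a finite-horizon counterpart of the static–dynamic equivalence in [6], [7].

**Theorem 2.** Consider any system (5) with $D=0$ and $D'=0$. Suppose that compensators of any orders,
$$\omega_i[k+1]=P_i\omega_i[k]+Q_iv_i[k],\qquad u_i[k]=R_i\omega_i[k]+N_iv_i[k],$$
make the closed-loop state $(\xi,\omega)$ observable from $\eta$ in $T$ steps. Then $(F+BKE,H)$ is observable in $3T-2$ steps for almost all static gains $K$. ⋄

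*Proof.* By Lemma 2, it suffices to show that every cut $q$ of horizon $T$ has ${\rm ex}(q)\le0$. Let $n_i$ be the dimension of $v_i$. Let $\mathcal B_i$ be the space of length-$T$ pairs $(v_i,u_i)$ that compensator $i$ produces from some initial state. We claim that
$$\dim\big(\mathcal B_i\cap\mathcal S_i^{\,n_i+d_i}\big)\ge n_i\deg q_i .$$

Suppose first that $q_i(1,s)$ has $\deg q_i$ distinct complex roots, none of them an eigenvalue of $P_i$. For each root $\alpha$ and each vector $\bar v\in\mathbb C^{n_i}$, the input $\alpha^k\bar v$ has a steady-state response of the form $\alpha^k\bar u$. These pairs span a space of dimension $n_i\deg q_i$ in the complexified intersection. Such forms are dense among the forms of a given degree, and the dimension of an intersection cannot drop in a limit. This proves the claim.

Thus compatibility with compensator $i$ imposes at most $d_i\deg q_i$ conditions on $\mathcal Z(q)$. If ${\rm ex}(q)>0$, some nonzero silent trajectory is compatible with all the compensators. It comes from a nonzero closed-loop initial state, contradicting observability in $T$ steps. ∎

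**Remark 4.** Take $\xi=(x,z)$ and $u_i[k]=z_i[k+1]$. Omitting $z_i$ from $v_i$ gives the memoryless sensors of [2]. Taking $v_i=(y_i,z_i,\sum_j\Gamma_{ij}z_j)$ gives radio sensors that hear one superposition with arbitrary fixed channel gains $\Gamma_{ij}$. By transposition, Theorem 2 also holds for controllability. ⋄

We turn to Problem 2. A *causal protocol* sets $u_i[k]=f_{i,k}(v_i[0],\dots,v_i[k])$, where the $f_{i,k}$ are arbitrary continuous functions. It may be nonlinear and time-varying, and it may use unlimited memory.

**Theorem 3.** Consider any system (5) with $D=0$ and $D'=0$, whose initial state ranges over a subspace $\Xi$. If some causal protocol recovers $\xi[0]$ from $\eta$ in $T$ steps, then so do almost all finite impulse response filters started from rest,
$$u_i[k]=\sum_{j=0}^kK_{i,j}\,v_i[k-j],\qquad k<T.\qquad\diamond \tag{11}$$

*Proof.* Treat the entries of the $K_{i,j}$ as indeterminates, with field of rational functions $\mathbb F$. All trajectories in this proof have length $T$ and start in $\Xi$, or in $\Xi\otimes\mathbb F$. Suppose that the space $\mathcal N$ of $\mathbb F$-valued silent trajectories satisfying (11) is nonzero. We show that every causal protocol fails.

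Let $\theta_i$ be the first time at which $v_i$ is not identically zero on $\mathcal N$, or $T$ if there is none. Let $\mathcal Z$ be the space of real silent trajectories with $u_i[k]=0$ and $v_i[k]=0$ for all $i$ and $k<\theta_i$. Then $\mathcal N$ is cut out of $\mathcal Z\otimes\mathbb F$ by the equations (11) with $k\ge\theta_i$.

These equations are independent. Otherwise, take a dependence with coefficients $r_{a,k}$, indexed by scalar inputs $a$ and times $k$. Choose an input $a$, of channel $i$ say, that occurs in it. Let $k^*\ge\theta_i$ be the last time with $r_{a,k^*}\ne0$. As in Lemma 2, differentiate with respect to the entries in row $a$ of $K_{i,k^*-\theta_i}$ and evaluate on $\mathcal N$. With signals at negative times read as zero, this gives
$$0=\sum_{k\le k^*}r_{a,k}\,v_i[k-k^*+\theta_i]=r_{a,k^*}\,v_i[\theta_i],$$
contradicting the definition of $\theta_i$.

Since $\mathcal N\neq0$, it follows that $\dim\mathcal Z>\sum_id_i(T-\theta_i)$. The space of all trajectories has dimension $\dim\Xi+T\sum_id_i$. Hence the scalar functionals defining $\mathcal Z$ have rank less than $\dim\Xi+\sum_id_i\theta_i$.

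List these functionals in time order, placing those from $u[k]$ after those from $\eta[k]$ and $v[k]$. Retain each one that is independent of its predecessors. All $\sum_id_i\theta_i$ input functionals are retained, because nothing earlier in the list depends on them. So fewer than $\dim\Xi$ other functionals are retained.

Under any causal protocol, the values of these other functionals determine the whole list recursively. Indeed, a discarded functional is a linear combination of earlier ones, and a listed input $u_i[k]$ is a function of $v_i[0],\dots,v_i[k]$, which are listed before it. The output therefore factors through a continuous map from $\Xi$ to a Euclidean space of smaller dimension. By the Borsuk–Ulam theorem, such a map is not injective. ∎

For a sensor network, take $\Xi=\{(x,0)\}$ in the model of Remark 4. With a common reset, time-invariant filters then attain the minimum recovery time at all sensors simultaneously, for every plant and all channel gains.

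## VI. Illustrative Examples

All three examples use scalar measurements and messages, self-loops, and $\mathcal J_\ell=\mathbb N_\ell^-$.

*A. Graph conditions alone do not suffice.* Let $A=C=I_3$ on the cycle $1\to2\to3\to1$, and take $\ell=1$. At every horizon, the cut $q_1=1$, $q_2=q_3=s_1-s_0$ has $\dim\mathcal X(q)=2$ and $c(q)=1$. By Lemma 3, no LTI scheme recovers the plant. Yet $(A,C)$ is observable, and the graph is strongly connected and spanned by cycles. So the conditions of [2, Theorem 4] are not sufficient for every numerical plant. Our proofs do not use that theorem.

*B. The lack of a reset can cost linear time, even with simple eigenvalues.* Let $\alpha_1,\dots,\alpha_r$ be distinct real numbers and let $n=2r+1$. Writing $x^+$ for the next state, consider
$$x_0^+=\sum_{j=1}^rx_j,\qquad x_i^+=\alpha_ix_i+x_0,\qquad x_{r+i}^+=\alpha_ix_{r+i},\qquad i=1,\dots,r.$$
The matrix $A$ is symmetric. The eigenvalues of its block on $x_0,\dots,x_r$ strictly interlace the $\alpha_i$, so all eigenvalues of $A$ are simple. Sensor $j$ measures $x_j$. The links are $r+i\to i\to0$, together with links from $0$ to every sensor. Take $\ell=0$.

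The cut $q_0=1$, $q_i=q_{r+i}=s_1-\alpha_is_0$ has capacity $r$. The space $\mathcal X(q)$ contains every initial state for which $x_0[0]=\dots=x_0[T-1]=0$, so its dimension is at least $2r+1-T$. By Lemma 3,
$$T_0^{\rm lti}\ge r+1=(n+1)/2.$$
In contrast, if $z[0]=0$ is known, the updates $z_{r+i}^+=y_{r+i}$ and $z_i^+=y_i+z_{r+i}$ recover $x[0]$ in three steps. The obstruction is invisible in the eigenvalue multiplicities of $A$. Each $\alpha_i$ acts as a double eigenvalue only for as long as $x_0$ stays zero.

*C. The factor in Theorem 1 is at least two.* Fix $r\ge2$. The plant consists of delay lines $j=0,\dots,r$, each with cells $1,\dots,2r$. At every step, the contents move to the next cell and cell 1 receives zero. Sensor $a_j$ measures cell $r$ of line $j$, and we denote this measurement by $y_j$. Sensor $b_j$ measures cell $2r$ of line $j$.

Each of $a_1,\dots,a_r$ hears $a_0$. A further sensor $\ell$, with $C_\ell=0$, hears every sensor except $a_0$ and is heard by all. Then $T_\ell^{\rm net}=2$.

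Consider any constant weights with $G=I$. Let $w_0$ be the self-weight of $a_0$, and let $w_j$ be the weight that $a_j$ gives to $a_0$. Initially, put $-w_j$ in cell 1 of line $j$ for $j=0,\dots,r$, put 1 in cell 2 of line 0, and set all other states to zero. Sensor $a_0$ then sends a unit pulse at time $r-1$, and at each $a_j$, $j\ge1$, the measurement cancels it. Sensor $\ell$ sees only zeros through time $2r-2$. Hence $T_\ell(I,W)\ge2r$.

Now let $a_0$ and all $b_j$ forward their measurements. For $j=1,\dots,r$, give $a_j$ one additional memory cell and set
$$z_{a_j}[k+1]=z_{a_0}[k]+y_j[k]-j\,y_j[k-1].$$
Suppose that sensor $\ell$ sees zeros for $r+2$ steps. The messages of the $b_j$ show that cells $r,\dots,2r$ were initially zero. The remaining cells are the coefficients of $Y_j(\zeta)=\sum_{k=1}^{r-1}y_j[k]\zeta^k$. The messages of $a_j$ at times $2,\dots,r+1$ do not depend on the initial memories, and they give
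$$\zeta Y_0(\zeta)+(1-j\zeta)Y_j(\zeta)=0,\qquad j=1,\dots,r.$$
So $Y_0$ vanishes at the $r$ points $1/j$. Hence $Y_0=0$, and then every $Y_j=0$. Thus $T_\ell^{\rm lti}\le r+2$, and $T_\ell(I,W)\ge2T_\ell^{\rm lti}-4$. Letting $r$ grow shows that no factor below 2 can replace 3 in Theorem 1.

## VII. Conclusions

For every linear plant and every graph with self-loops, almost all constant weights match the fastest LTI scheme with the same message sizes and unknown initial states, up to a factor of three and the time needed to retrieve the sensors' own states. Polynomial cuts determine this time to the same accuracy. They also yield a factor-three comparison of static and dynamic decentralized feedback in strictly proper multi-channel systems. With a common reset, LTI filters are exactly as fast as any continuous causal protocol.

Two questions remain open. The best factor in Theorem 1 lies between 2 and 3, and we have not determined it. Moreover, our results count samples and do not bound the amplification of noise. It is natural to ask whether cuts defined by approximate recurrences govern accuracy as exact ones govern time.
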